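\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On Non-Uniform Scattering with the Same Heavy-Traffic Workload Law as Uniform Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{proposition}{\sc Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\eqd}{\stackrel{D}{=}}

\begin{document}
\maketitle

\begin{abstract}
The heavy-traffic limit of the $RS/G/1$ workload depends on a profile $q$, the scaled deviation of the scattering distribution from the uniform distribution on $[0,1]$. Its law at a fixed time $t$ has a closed form when $q=0$. We ask whether other profiles give exactly the same law. Let $c_s^2$ be the squared coefficient of variation of the service times, and let the server have positive spare capacity. First, for every $t>(1+c_s^2)/2$, we construct an infinite-dimensional family of such profiles. In particular, Doob's formula for the probability that a Brownian bridge stays below a line of positive slope holds for infinitely many curved boundaries, at all intercepts simultaneously. Second, we show that the threshold is sharp. For $t\le(1+c_s^2)/2$, the law determines $q$ on $[0,t]$ among Lipschitz profiles that never overload the server and are analytic at time $0$, a class that contains our examples. Within this class, the law of the end-of-day workload identifies the traffic if and only if $c_s^2\ge1$.
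\end{abstract}

\section{Introduction}

Consider a facility that is open for one unit of time, and whose $n$ customers choose their arrival epochs independently from a common distribution. Each day the operator records the unfinished work at one fixed time, such as the overtime at closing. Over many days this reveals a probability distribution on the half-line. It is natural to ask whether that distribution reveals when the customers came.

This traffic model goes back to Gaver, Lehoczky and Perlas \cite{GLP}, and its large-population limits are studied in \cite{Lo,HJW,CH}. Glynn and Honnappa \cite{GH} call it random scattering (RS). They show that, for nearly uniform scattering and a nearly critical server, the workload of the $RS/G/1$ queue converges to a reflected Gaussian process. They compute its transient law when the drift is linear, propose that law as an approximation for slowly varying drifts, and leave general drifts open. They also point to ease of calibration as a merit of the model. Our question bears on both points: how far does the closed form extend without any error, and can the model be calibrated from the law of the workload?

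The answer depends on the observation time $t$ and on the squared coefficient of variation $c_s^2$ of the service times. Suppose the server has positive spare capacity and $t>(1+c_s^2)/2$. Then any sufficiently small smooth disturbance of uniform traffic inside $(0,t-(1+c_s^2)/2)$ can be cancelled exactly by a later one, so that the whole limit law at time $t$ is unchanged; see Theorem~\ref{thm:exist}. For $t\le(1+c_s^2)/2$ no such cancellation is possible, under the regularity conditions of Theorem~\ref{thm:unique}. The effect comes from the negative correlations of RS traffic, which make the variance of the work arriving in a window decrease once the window is longer than $(1+c_s^2)/2$. The same variance curve lies behind the two cases of the tail asymptotics in \cite[Section 5]{GH}.

In Brownian terms, we ask whether the law of the maximum of a Brownian bridge plus a function determines the function. The closest well-studied question is the inverse first-passage problem \cite{An,CCCS,EJ}. There the datum is the law of the crossing time of one boundary, and the boundary is unique. Our datum is the crossing probability of each vertical translate of the boundary. Mazzolo \cite{Ma} gives different diffusions with a common first-passage density, and Anderson and Ghurye \cite{AG} identify finitely many parameters from the law of a maximum. Recent work on inference from workload data, such as \cite{JK}, assumes a constant arrival rate. We know of no earlier result on the present question, and of no earlier curved boundary that satisfies Doob's formula \cite{Do}.

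Two ideas in the construction are borrowed. As in Daniels' method of images \cite{Da}, the boundary is found from an explicit solution of the heat equation. As in the Stefan problem \cite{Fr}, a free boundary problem is reduced to a Volterra equation. The new step is to describe the maximum of the bridge by a heat equation whose time variable is the variance. The two halves of the bridge are then folded onto one time interval, and the boundary condition becomes non-local.

Section~\ref{sec:model} states the results, and Section~\ref{sec:level} derives the folding identity. Section~\ref{sec:unique} proves identifiability below the threshold. Sections~\ref{sec:free} and~\ref{sec:solve} construct the examples.

\section{The Workload Law and the Threshold}\label{sec:model}

A \emph{profile} is a continuous function $q$ on $[0,1]$ with $q(0)=q(1)=0$. In the $n$th system, the $n$ arrival epochs are i.i.d.\ on $[0,1]$ with distribution function $s+q(s)/\sqrt n+o(1/\sqrt n)$. The service requirements are i.i.d.\ and independent of the epochs, with mean $1$ (a choice of units) and variance $c_s^2<\infty$. The system starts empty, and the server works at rate $n+a\sqrt n$. We regard $a$ and $c_s^2$ as known, and put $L=1+c_s^2$.

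By \cite[Theorem 3.1]{GH}, the workload at time $t\in(0,1]$, divided by $\sqrt n$, converges in distribution to
\[
\hat W_q(t)=\sup_{0\le s\le t}\{Z(t)-Z(s)+q(t)-q(s)-a(t-s)\},
\]
where $Z$ is centered Gaussian with $\mathrm{Cov}(Z(s),Z(u))=s(L-u)$ for $s\le u$. The process $Z$ has stationary increments and the law of $LB^0(\cdot/L)$, where $B^0$ is a standard Brownian bridge. Looking backwards from $t$, we get
\begin{equation}\label{eq:reduce}
\hat W_q(t)\eqd LM_f,\qquad M_f=\max_{0\le r\le\tau}\{B^0(r)+f(r)\},
\end{equation}
with
\[
\tau=\frac tL,\qquad f(r)=\frac{q(t)-q(t-Lr)}{L}-ar .
\]
A Lipschitz profile \emph{never overloads} the server if $q'\le a$ a.e.; then $f$ is non-increasing.

Uniform scattering corresponds to $f_0(r)=-ar$. Write $v_r=r(1-r)$, and let $\Phi$ be the standard normal distribution function. For $x>0$, conditioning on $B^0(\tau)$ gives the classical formula
\begin{equation}\label{eq:closed}
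\PP(M_{f_0}\ge x)=\Phi\Big(-\frac{x+a\tau}{\sqrt{v_\tau}}\Big)+e^{-2x(x+a)}\,\Phi\Big(\frac{(2\tau-1)x+a\tau}{\sqrt{v_\tau}}\Big).
\end{equation}
For $\tau=1$ and $a>0$ it reads $e^{-2x(x+a)}$. This is the law considered in \cite[Theorem 4.1]{GH}. The expression printed there needs correction, since it exceeds $1$ for $t<1/2$ and large arguments, so we work with \eqref{eq:closed}.

\begin{theorem}\label{thm:exist}
Let $a>0$ and $L/2<t\le1$, and let $J\subset(0,t-L/2)$ be a compact interval. There are $\varepsilon>0$ and $C<\infty$ with the following property. For every $C^2$ function $q_*$ supported in $J$ with $\|q_*\|_{C^2}\le\varepsilon$, there is a profile $q$, continuously differentiable on $[0,t]$ and zero on $[t,1]$, such that
\[
q=q_*\ \text{on }[0,t-L/2],\qquad \sup_{[0,t]}|q'|\le C\|q_*\|_{C^2}\le\frac a2,\qquad \hat W_q(t)\eqd\hat W_0(t).
\]
\end{theorem}

We say that a function \emph{has one sign} on an interval if it is non-negative throughout or non-positive throughout.

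\begin{theorem}\label{thm:unique}
Let $a\in\mathbb R$ and $t\le L/2$, and let $q_1,q_2$ be profiles with $\hat W_{q_1}(t)\eqd\hat W_{q_2}(t)$. Then $q_1=q_2$ on $[0,t]$ under either of the following conditions.
\begin{enumerate}
\item[(i)] $[0,t]$ is a finite union of intervals on each of which $q_1-q_2$ has one sign.
\item[(ii)] Both profiles are Lipschitz and never overload the server, and $q_1-q_2$ has one sign on $[0,\delta]$ for some $\delta>0$.
\end{enumerate}
\end{theorem}

Let $\mathcal A$ be the class of Lipschitz profiles that never overload the server and are real-analytic on some interval $[0,\delta]$. Any two members of $\mathcal A$ satisfy (ii), and the profiles of Theorem~\ref{thm:exist} lie in $\mathcal A$. This gives the exact threshold.

\begin{corollary}
For $a>0$ and $0<t\le1$, the following are equivalent:
\begin{enumerate}
\item[(a)] $t\le(1+c_s^2)/2$;
\item[(b)] within $\mathcal A$, the law of $\hat W_q(t)$ determines $q$ on $[0,t]$;
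\item[(c)] every $q\in\mathcal A$ for which $\hat W_q(t)/L$ has the law \eqref{eq:closed} vanishes on $[0,t]$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:exist} is also a lower bound for calibration in the limit model. Fix a profile $q\ne0$ from that theorem. Any estimator based on independent copies of the workload at time $t$, however many, has uniform error at least $\frac12\sup|q|$ with probability at least $\frac12$ under one of the two profiles $0$ and $q$.

The case $c_s^2=0$, $t=1$ is a statement about the Brownian bridge alone.

\begin{corollary}
For every $a>0$ there is an infinite-dimensional family of non-linear increasing functions $g\in C^1[0,1]$, with $g(0)=0$ and $g(1)=a$, such that
\[
\PP\big(B^0(r)<x+g(r)\ \text{for all }r\in[0,1]\big)=1-e^{-2x(x+a)}\qquad\text{for all }x>0 .
\]
\end{corollary}

These examples do not come from time reversal, which maps lines to lines.

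\section{Decomposing the Maximum at a Level}\label{sec:level}

Let $p_T(y)=(2\pi T)^{-1/2}e^{-y^2/2T}$ and $h_T(y)=(y/T)p_T(y)$, both taken to be zero for $T\le0$. For $y>0$, $h_\cdot(y)$ is the density of the Brownian passage time over a distance $y$. With $*$ denoting convolution in time,
\begin{equation}\label{eq:conv}
h(y)*h(y')=h(y+y'),\qquad h(y)*p(y')=p(y+y')\qquad(y,y'>0).
\end{equation}

The \emph{barrier} of a continuous function $f$ is the set $\{(s,x):0\le s\le\tau,\ x\le f(s)\}$. Let $\sigma$ be the time at which a Brownian motion $X$ hits it. For $(s,x)$ and $(u,y)$ off the barrier, put
\[
H_f(s,x;u,y)=E_{s,x}[\,p_{u-\sigma}(y-X_\sigma);\ \sigma<u\,].
\]
This is $p_{u-s}(x-y)$ times the probability that the bridge between the two points meets the barrier, and it is zero for $u\le s$. As a mixture of heat kernels with poles on the barrier, $H_f$ is locally bounded and solves the heat equation in $(u,y)$. By time reversal it solves the backward heat equation in $(s,x)$. Hence it is smooth off the barrier, including across $u=s$.

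For $\ell$ above the part of the barrier in $[s,u]$, define
\begin{align*}
\Pi_f(s,u,\ell)&=H_f(s,\ell;u,\ell)/p_{u-s}(0),\\
Q_f(s,u,\ell)&=-\partial_yH_f(s,\ell;u,y)|_{y=\ell}=E_{s,\ell}[\,h_{u-\sigma}(\ell-X_\sigma);\ \sigma<u\,]\ \ge0 .
\end{align*}
Thus $\Pi_f$ is the probability that a bridge from $(s,\ell)$ to $(u,\ell)$ meets the barrier.

Each $v\in(0,1/4)$ equals $v_r$ for a unique $r\in(0,1/2)$. For $r<s<1-r$, let $u=u(v,s)$ solve $1/s+1/(1-u)=1/v$. Then
\begin{equation}\label{eq:u}
1-u=\frac{vs}{s-v},\qquad u-s=\frac{v_s-v}{s-v}=\frac{(s-r)(1-r-s)}{s-v},
\end{equation}
and $r<s<u<1-r$. With this $u$, and for $\ell$ above the part of the barrier in $[r,\tau]$, set
\[
U_f(v,\ell)=v\int_r^{1-r}\frac{Q_f(s,u,\ell)}{(s-v)^{3/2}}\,ds,\qquad
S_f(v,\ell)=\int_r^{1-r}\frac{\Pi_f(s,u,\ell)}{s\sqrt{v_s-v}}\,ds .
\]
Both are continuous, by dominated convergence after rescaling $(r,1-r)$ to a fixed interval. Both depend only on the part of the barrier in $[r,1-r]$.

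\begin{lemma}\label{lem:fold}
For $\ell>\max f$ and $y>0$,
\begin{equation}\label{eq:fold}
\PP(M_f\ge\ell+y)=\int_0^{1/4}h_v(y)\,U_f(v,\ell)\,dv=\frac y{\sqrt{2\pi}}\int_0^{1/4}h_v(y)\,S_f(v,\ell)\,dv .
\end{equation}
The same holds if the barrier and both maxima are restricted to a time interval $[r,\tau]$.
\end{lemma}

\begin{proof}
The left side is $\sqrt{2\pi}\,H_f(0,\ell+y;1,\ell+y)$. A path must reach level $\ell$ before it meets the barrier, so
\[
H_f(0,\ell+y;1,\ell+y)=\int_0^1h_s(y)\,H_f(s,\ell;1,\ell+y)\,ds .
\]
By \eqref{eq:conv}, and by the same first-passage argument in reversed time, respectively,
\[
H_f(s,\ell;1,\ell+y)=\int_s^1Q_f(s,u,\ell)\,p_{1-u}(y)\,du=\int_s^1H_f(s,\ell;u,\ell)\,h_{1-u}(y)\,du .
\]
For fixed $s$, change variables from $u\in(s,1)$ to $v\in(0,v_s)$. We have $|du/dv|=(1-u)^2/v^2$ and
\[
\sqrt{2\pi}\,h_s(y)\,p_{1-u}(y)=h_v(y)\,v^{3/2}s^{-3/2}(1-u)^{-1/2}.
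\]
Substituting \eqref{eq:u} and interchanging the non-negative integrals gives both formulas.
\end{proof}

Apart from powers of $y$, the integrals in \eqref{eq:fold} are Laplace transforms in the variable $1/v$, evaluated at $y^2/2$. The law of $M_f$ therefore determines $U_f(\cdot,\ell)$ and $S_f(\cdot,\ell)$ for $\ell>\max f$.

Near the barrier we use the killed transition density in flattened coordinates,
\[
G_f(s,\xi;u,\zeta)=p_{u-s}(x-y)-H_f(s,x;u,y),\qquad x=f(s)+\xi,\quad y=f(u)+\zeta .
\]
For Lipschitz $f$, $s<u$ and $\xi,\zeta>0$, it satisfies
\begin{equation}\label{eq:pde}
\partial_sG_f+\tfrac12\partial_\xi^2G_f-f'(s)\partial_\xi G_f=0,\qquad
-\partial_uG_f+\tfrac12\partial_\zeta^2G_f+f'(u)\partial_\zeta G_f=0 .
\end{equation}
It vanishes at $\xi=0$ if $s<\tau$, and at $\zeta=0$ if $u<\tau$. Also $Q_f(s,u,\ell)$ is $\partial_\zeta G_f$ evaluated at $\xi=\ell-f(s)$, $\zeta=\ell-f(u)$. We need the standard local $L^p$ and Schauder estimates in the following form; see \cite[Ch.~IV, \S\S9--10]{LSU}.

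\begin{proposition}\label{prop:local}
Let $\xi_0\ge0$ and $\mathcal C_\rho=\{|s|<\rho^2,\ |\xi-\xi_0|<\rho,\ \xi>0\}$. Suppose that $\pm\partial_sg+\frac12\partial_\xi^2g+b(s)\partial_\xi g=F$ in $\mathcal C_1$, and that $g$ vanishes continuously on the part of the boundary where $\xi=0$.
\begin{enumerate}
\item[(i)] On $\mathcal C_{1/2}$, $|\partial_\xi g|\le C(\sup|g|+\sup|F|)$, where $C$ depends only on $\sup|b|$.
\item[(ii)] Let $0<\alpha<1/2$, and let $b$ and $F$ be H\"older continuous with exponent $\alpha$ in $s$ and $2\alpha$ in $\xi$. Then on $\mathcal C_{1/2}$, $\partial_\xi g$ is Lipschitz in $\xi$ and $(\frac12+\alpha)$-H\"older in $s$, with constants at most $C(\sup|g|+\|F\|)$. Here $\|F\|$ is the H\"older norm, and $C$ depends only on $\alpha$ and $\|b\|$.
\end{enumerate}
\end{proposition}

We will apply these estimates to one pair of variables and then to the other. This is legitimate because a difference quotient in $(u,\zeta)$ of a solution in $(s,\xi)$ is again such a solution, with the same quotient taken of the forcing.

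\section{Identifiability Below the Threshold}\label{sec:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $f_1,f_2$ correspond to $q_1,q_2$ in \eqref{eq:reduce}. Here $\tau\le1/2$. We first show that
\begin{equation}\label{eq:SS}
S_{f_1}(v_r,\ell)=S_{f_2}(v_r,\ell)\qquad\text{for }0<r<\tau,\quad \ell>\max_{[r,\tau]}\max(f_1,f_2).
\end{equation}
For large $\ell$ this follows from Lemma~\ref{lem:fold}, so it suffices to prove analyticity in $\ell$. If $\ell_0>\max_{[r,\tau]}f$ and $r<s<u$, the decomposition in the proof of that lemma gives
\[
H_f(s,\ell_0+y;u,\ell_0+y)=\iint h_{s'-s}(y)\,H_f(s',\ell_0;u',\ell_0)\,h_{u-u'}(y)\,ds'\,du' .
\]
For complex $y$ with $|\arg y|<\pi/4$ we have $|h_T(y)|=(|y|/y')h_T(y')$, where $y'=(\mathrm{Re}\,y^2)^{1/2}$. So $\Pi_f(s,u,\ell_0+y)$ extends holomorphically to this sector, with modulus at most $|y|^2/\mathrm{Re}\,y^2$. Hence $S_f(v_r,\cdot)$ is analytic, and \eqref{eq:SS} follows.

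Suppose that $f_1\ge f_2$ on $[r,\tau]$, where $0<r<\tau$. Then $\Pi_{f_1}\ge\Pi_{f_2}$ in the integrals in \eqref{eq:SS}. Since the bridge has full support, the inequality is strict at each $s\in(r,\tau)$ with $f_1(s)>f_2(s)$. All these $s$ lie in the range of integration, because $\tau\le1/2$. We conclude that
\begin{equation}\label{eq:onesign}
\text{if $f_1-f_2$ has one sign on $[r,\tau]$, then it vanishes there.}
\end{equation}
In particular $f_1(\tau)=f_2(\tau)$, that is, $q_1(t)=q_2(t)$. Hence $(f_1-f_2)(r)=-(q_1-q_2)(t-Lr)/L$. Let $r_*$ be the smallest $r$ such that $f_1=f_2$ on $[r,\tau]$. Under (i), \eqref{eq:onesign} gives $r_*=0$, as required. Under (ii), it gives $r_*<\tau$.

Now assume (ii) and suppose that $r_*>0$. Let $A$ be a Lipschitz constant for $f_1$ and $f_2$. Constants below depend only on $A$, $r_*$ and $\tau$. There are $r<r_*$ arbitrarily close to $r_*$ for which
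\[
\varepsilon:=|f_1(r)-f_2(r)|=\max_{[r,\tau]}|f_1-f_2|>0 .
\]
Note that $\varepsilon\to0$ as $r\uparrow r_*$. Relabel so that $f_1(r)=f_2(r)+\varepsilon$, and put $\ell=f_1(r)+\varepsilon$. The functions $f_i$ are non-increasing, so \eqref{eq:SS} applies and gives
\begin{equation}\label{eq:zero}
\int_r^{r_*}\frac{\Pi_{f_1}(s,u,\ell)-\Pi_{f_2}(s,u,\ell)}{s\sqrt{v_s-v_r}}\,ds=0 .
\end{equation}
Put $w=s-r$ and $T=u-s$. By \eqref{eq:u}, both $T$ and $u-r$ are comparable to $w$, and the denominator in \eqref{eq:zero} is comparable to $\sqrt w$.

Choose a constant $\theta>0$ such that $w\le\theta\varepsilon$ implies $A(u-r)\le\varepsilon/2$. For such $w$ we have $f_1\ge\ell-3\varepsilon/2$ and $f_2\le\ell-2\varepsilon$ on $[s,u]$. Therefore
\[
\Pi_{f_1}-\Pi_{f_2}\ge e^{-9\varepsilon^2/2T}-e^{-8\varepsilon^2/T}.
\]
The right side is positive, and is bounded below by a positive constant when $\varepsilon^2\le w\le2\varepsilon^2$. So the range $w\le\theta\varepsilon$ contributes at least $c\varepsilon$ to \eqref{eq:zero}.

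For the remaining range, start from $G_{f_2}\le T^{-1/2}$ and apply Proposition~\ref{prop:local}(i) in both pairs of variables, on the space scale $\sqrt T$. This gives $|\partial_\xi\partial_\zeta G_{f_2}|\le CT^{-3/2}$. As $G_{f_2}$ vanishes at $\xi=0$ and at $\zeta=0$, it follows that $|\partial_\ell\Pi_{f_2}|\le C(\xi+\zeta)/T$. If $w>\theta\varepsilon$, then at all levels in $[\ell,\ell+\varepsilon]$ we have $\xi,\zeta\le3\varepsilon+A(u-r)\le CT$. Since $f_1\ge f_2-\varepsilon$ on $[r,\tau]$,
\[
\Pi_{f_1}(s,u,\ell)-\Pi_{f_2}(s,u,\ell)\ge\Pi_{f_2}(s,u,\ell+\varepsilon)-\Pi_{f_2}(s,u,\ell)\ge-C\varepsilon .
\]
The integral in \eqref{eq:zero} is thus at least $c\varepsilon-C\varepsilon\sqrt{r_*-r}$. This is positive for $r$ near $r_*$, a contradiction.
\end{proof}

\section{A Free Boundary Problem for the Profile}\label{sec:free}

From now on $a>0$ and $1/2<\tau\le1$. Fix $r_1\in(1-\tau,1/2)$, and put
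\[
w_1=(1-2r_1)/4,\qquad \alpha=1/10,\qquad \beta=\alpha+1/2=3/5 .
\]
Unless stated otherwise, constants depend only on $a$, $\tau$ and $r_1$. We write $|g|_{\gamma,r}$ for the $C^\gamma$ norm of $g$ on $[r,\infty)$, and set
\[
\tilde\eta(r)=\eta(r)/r,\qquad \|\eta\|_r=|\eta|_{1+\alpha,r}+|\tilde\eta|_{\beta,r}.
\]
Call $\eta$ \emph{admissible} if it vanishes at $0$, on $[r_1,1-r_1]$ and on $[\tau,\infty)$, and if $\|\eta\|_0\le\min(1,a/2)$. We then put $f=f_0+\eta$ on $[0,\infty)$, so that $a/2\le-f'\le3a/2$. The barrier still ends at time $\tau$. We will prescribe $\eta$ on $[1-r_1,\tau]$ and solve for it on $[0,r_1]$.

We begin with the integrand of $U_f$ at the boundary level $\ell=f(r)$. For $0<r\le r_1$ and $0<w\le w_1$, let
\[
D=1-2r,\qquad s=r+w,\qquad u=u(v_r,s),\qquad T=u-s=\frac{w(D-w)}{w+r^2}.
\]
Since $D-w\ge3w_1$, we have, with $w$ held fixed in the derivative,
\begin{equation}\label{eq:geom}
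T\asymp\frac w{w+r^2},\qquad w\le u-r\le CT,\qquad |\partial_ru|\le\frac C{r+\sqrt w}.
\end{equation}
Put $m(r)=\sqrt{2/\pi}\,v_rD^{-3/2}$, and define $e_f(r,w)\ge0$ by
\begin{equation}\label{eq:e}
\frac{v_r\,Q_f(s,u,f(r))}{(s-v_r)^{3/2}}=m(r)\,\frac{f(r)-f(s)}{w^{3/2}}\,e_f(r,w).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\eta$ be admissible, $0<r<r'\le r_1$ and $0<w\le w_1$. Then
\begin{equation}\label{eq:e0}
0\le e_{f_0}\le C,\qquad |e_{f_0}-1|\le\frac{Cw}{w+r^2},\qquad|\partial_re_{f_0}|\le\frac C{r+\sqrt w},
\end{equation}
and $d=e_f-e_{f_0}$ satisfies
\begin{equation}\label{eq:d}
|d(r,w)|\le C\|\eta\|_r\frac{\sqrt w}{r+\sqrt w},\qquad
|d(r,w)-d(r',w)|\le C\|\eta\|_r\frac{(r'-r)^\beta}{w^{2/5}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon=\|\eta\|_r$. Only the barrier after time $r$ matters, so we may continue $\eta'$ to all earlier times as the constant $\eta'(r)$, and extend the barrier accordingly. Put $N_f=(u-s)^{3/2}\partial_\xi\partial_\zeta G_f$. Since $G_f$ vanishes at $\xi=0$,
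\begin{equation}\label{eq:eN}
e_f(r,w)=\sqrt{\frac\pi2}\Big(\frac D{D-w}\Big)^{3/2}\int_0^1N_f(P_f)\,d\theta,
\end{equation}
where $P_f=\big(s,\theta(f(r)-f(s));\,u,f(r)-f(u)\big)$.

Around $P_f$ take the box of radius $cT$ in both time variables and radius $\sqrt{cT}$ in both space variables, intersected with $\{\xi,\zeta>0\}$. For small $c$, the box can meet $\xi=0$ or $\zeta=0$ only at times before $\tau$. Indeed $s<1/2<\tau$, and if $u\ge1/2$ then $f(r)-f(u)\ge aw_1$. So Proposition~\ref{prop:local} applies on the box after parabolic rescaling.

The function $G_{f_0}\le CT^{-1/2}$ solves \eqref{eq:pde} with constant coefficients. An exponential factor and odd reflection turn these into heat equations. On a smaller box we therefore have
\begin{equation}\label{eq:N0}
|\partial_{\rm time}^j\partial_{\rm space}^iG_{f_0}|\le C_{ij}T^{-1/2-j-i/2},\qquad
|\partial_{\rm time}^j\partial_{\rm space}^iN_{f_0}|\le C_{ij}T^{-j-i/2}.
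\end{equation}
If $u<\tau$, then $G_{f_0}=p_T(\xi-\zeta+aT)(1-e^{-2\xi\zeta/T})$, which gives
\[
e_{f_0}(r,w)=\Big(\frac D{D-w}\Big)^{3/2}\exp\Big(-\frac{2a^2(1-r)^2w}{D-w}\Big).
\]
In this case \eqref{eq:e0} is clear. If $u>1/2$, then $T\ge w_1$, and \eqref{eq:e0} follows from \eqref{eq:geom}, \eqref{eq:eN} and \eqref{eq:N0}.

Next we claim that $|G_f-G_{f_0}|\le C\varepsilon$. The function $G_f$ is the product of $p_T(\xi-\zeta+f(s)-f(u))$ and the survival probability of a bridge. Replacing $f$ by $f_0$ moves the argument of $p_T$ by at most $\varepsilon T$, and $|p_T'|\le C/T$. It also shifts the bridge by $\eta$ minus its chord over $[s,u]$. That shift has Cameron--Martin norm at most $\varepsilon\sqrt T$, so it changes probabilities by at most $\varepsilon\sqrt T$. The claim follows.

The difference $G_f-G_{f_0}$ solves the equations \eqref{eq:pde} with forcing terms $\eta'(s)\partial_\xi G_{f_0}$ and $-\eta'(u)\partial_\zeta G_{f_0}$. After rescaling, these and their derivatives in the other pair of variables have H\"older norms $O(\varepsilon)$, by \eqref{eq:N0}. Apply Proposition~\ref{prop:local} in both pairs of variables. On a smaller box, $\Delta=N_f-N_{f_0}$ then satisfies
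\begin{equation}\label{eq:Delta}
|\Delta|\le C\varepsilon\sqrt T,\qquad|\Delta(P)-\Delta(P')|\le C\varepsilon\sqrt T\,(|P-P'|/T)^\beta\quad\text{if }|P-P'|\le T.
\end{equation}

Write $N_f(P_f)-N_{f_0}(P_{f_0})=\Delta(P_f)+\Delta_1$, where
\[
\Delta_1=\int_0^1(P_f-P_{f_0})\cdot\nabla N_{f_0}(P_{f_0+\lambda\eta})\,d\lambda .
\]
The vector $P_f-P_{f_0}$ has only space components. By \eqref{eq:geom}, it is $O(\varepsilon T)$ and its $r$-derivative is $O(\varepsilon/\sqrt w)$, while $\partial_rP_{f_0+\lambda\eta}=O(1/\sqrt w)$. Hence \eqref{eq:N0} gives
\[
|\Delta_1|\le C\varepsilon\sqrt T,\qquad |\partial_r\Delta_1|\le C\varepsilon/\sqrt{wT}.
\]
Together with \eqref{eq:Delta}, this shows $|d|\le C\varepsilon\sqrt T$, which is the first bound in \eqref{eq:d}.

Finally let $\delta=(r'-r)/\sqrt w$. As $r$ moves to $r'$, the point $P_f$ moves by at most $C\delta$. If $\delta/T$ is less than a small constant, the bounds above give
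\[
|d(r,w)-d(r',w)|\le C\varepsilon\sqrt T(\delta/T)^\beta=C\varepsilon\delta^\beta T^{-\alpha}.
\]
Otherwise the values of $T$ at $r$ and at $r'$ are both $O(\delta)$, and each of the two terms is at most $C\varepsilon\sqrt\delta\le C\varepsilon\delta^\beta T^{-\alpha}$. Since $T\ge cw$ and $\alpha+\beta/2=2/5$, the second bound in \eqref{eq:d} follows.
\end{proof}

Let $\Omega_f=\{(v_r,\ell):0<r<1/2,\ \ell>f(r)\}$. Because $f$ decreases, $U_f$ is defined on all of $\Omega_f$.

\begin{lemma}\label{lem:trace}
For admissible $\eta$, the function $U_f$ solves $\partial_vU+\frac12\partial_\ell^2U=0$ in $\Omega_f$. For each $r_0>0$, it is bounded on the part of $\Omega_f$ where $r_0\le r\le r_1$, and extends continuously to the boundary there, with
\begin{equation}\label{eq:trace}
U_f(v_r,f(r)+)=\frac{1-r}{1-2r}+v_r\int_r^{1-r}\frac{Q_f(s,u,f(r))}{(s-v_r)^{3/2}}\,ds .
\end{equation}
\end{lemma}

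\begin{proof}
Fix $r<1/2$ and $\ell>f(r)$. For $s>r$ we have $Q_f(s,u,\ell)\le C(\ell-f(r))^{-2}$, so $U_f(\cdot,\ell)$ is bounded on $[v_r,1/4)$. Restrict the barrier to $[r,\tau]$; this does not change $U_f$ for $v\ge v_r$. Use Lemma~\ref{lem:fold} to express the tail probability at $\ell+y+y'$ in two ways, from level $\ell$ and from level $\ell+y$. By \eqref{eq:conv}, uniqueness of Laplace transforms and continuity,
\[
U_f(v,\ell+y)=\int_v^{1/4}h_{v'-v}(y)\,U_f(v',\ell)\,dv'\qquad(v\ge v_r,\ y>0).
\]
This proves the differential equation, and boundedness for large levels.

Now let $r\in[r_0,r_1]$ and $\ell=f(r)+y$ with $y\ge0$; constants may depend on $r_0$. Where $w=s-r$ is bounded below, the points $(s,\ell)$ and $(u,\ell)$ stay away from the barrier. That part of the integral defining $U_f$ is continuous down to $y=0$.

For small $w$ we have $T\asymp w$ and $u<1/2$. Compare $G_f$ with the kernel $p_T(\xi-\zeta)-p_T(\xi+\zeta)$ of a constant barrier, exactly as it was compared with $G_{f_0}$ above. The difference is $O(1)$, and by Proposition~\ref{prop:local}(i) its $\zeta$-derivative is $O(T^{-1/2})$. Since $\xi$ and $\zeta$ are both $y+O(T)$, we obtain
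\[
Q_f(s,u,f(r)+y)=h_T(2y)+O(w^{-1/2}),
\]
uniformly in $y\ge0$. By dominated convergence, the contribution of the error term is continuous down to $y=0$, where $h_T(0)=0$. As $y\downarrow0$, the measure $h_T(2y)\,dT$ tends to a unit mass at $T=0$. At that point $dw/dT=r^2/(1-2r)$ and $v_r(s-v_r)^{-3/2}=(1-r)/r^2$. Their product is the first term of \eqref{eq:trace}, and the convergence is uniform in $r\in[r_0,r_1]$.
\end{proof}

For uniform scattering, $U_{f_0}$ continues explicitly across its boundary. Define
\begin{align*}
U_0(v,\ell)={}&\sqrt{\pi/2}\;e^{a^2/2}\,p_{1/4-v}(\ell+a/2)\\
&+\int_0^\infty\Big[p_{v_\tau-v}(\ell+a\tau+y)-e^{-2y(y+a)}p_{v_\tau-v}\big(\ell+a\tau+(2\tau-1)y\big)\Big]dy .
\end{align*}
Since $\tau>1/2$, this is a smooth solution of the backward heat equation on $\{v<1/4,\ \ell>-a\tau\}$. Expanding the squares shows that
\[
e^{-2x(x+a)}p_{v_\tau}\big((2\tau-1)x+a\tau+y\big)=e^{-2y(y+a)}p_{v_\tau}\big(x+a\tau+(2\tau-1)y\big).
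\]
Hence $U_0(0,x)$ equals \eqref{eq:closed} for $x>0$. By \eqref{eq:conv}, $U_0$ satisfies the first identity in \eqref{eq:fold} for $f_0$ and $\ell>0$, so it equals $U_{f_0}$ there. Solutions of the heat equation are analytic in the space variable, so $U_0=U_{f_0}$ throughout $\Omega_{f_0}$.

We measure the mismatch on the boundary by
\[
\mathcal E_\eta(r)=\frac{U_f(v_r,f(r)+)-U_0(v_r,f(r))}{m(r)},\qquad0<r\le r_1 .
\]
This is well defined because $f(r)\ge-ar_1>-a\tau$. We have just shown that $\mathcal E_0=0$. Also $\mathcal E_\eta(r_1)=0$ for every admissible $\eta$, since $f=f_0$ on $[r_1,1-r_1]$.

\begin{lemma}\label{lem:criterion}
If $\eta$ is admissible and $\mathcal E_\eta=0$ on $(0,r_1]$, then $M_f\eqd M_{f_0}$.
\end{lemma}

\begin{proof}
On the part of $\Omega_f$ where $r_0\le r\le r_1$, the difference $U_f-U_0$ is a bounded solution of the backward heat equation, continuous up to the boundary. It vanishes on the lateral boundary by hypothesis. It vanishes at $v=v_{r_1}$ because $U_f=U_{f_0}$ for all $v\ge v_{r_1}$. By the maximum principle it is zero. As $r_0$ is arbitrary, $U_f=U_{f_0}$ for all $v$ and all $\ell>0$. Lemma~\ref{lem:fold} now shows that the non-negative variables $M_f$ and $M_{f_0}$ have the same tail at every $x>0$.
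\end{proof}

\section{Solving the Free Boundary Problem}\label{sec:solve}

We split $\mathcal E_\eta$ into a linear operator of order $1/2$ and a remainder. First,
\[
\frac{U_0(v_r,f_0(r))-U_0(v_r,f(r))}{m(r)}=\kappa(r,\eta(r))\,\tilde\eta(r),
\]
where
\[
\kappa(r,y)=-\frac r{m(r)}\int_0^1\partial_\ell U_0(v_r,-ar+\theta y)\,d\theta
\]
is smooth for $0\le r\le r_1$ and small $|y|$. Since $U_0(0,0)=1$ and $U_0(0,x)\le e^{-2x(x+a)}$ for $x>0$, the constant $\kappa_0=\kappa(0,0)$ is at least $\sqrt{2\pi}\,a>0$.

Let $w_0\in(0,w_1]$, to be chosen later. Put $k(r,w)=e_{f_0}(r,w)$ for $w\le w_0$ and $k(r,w)=1$ for $w>w_0$, and define
\[
\mathcal L\eta(r)=\kappa_0\tilde\eta(r)+\int_0^\infty\frac{\eta(r)-\eta(r+w)}{w^{3/2}}\,k(r,w)\,dw,\qquad 0<r\le r_1 .
\]
Subtract the identity $\mathcal E_0=0$ from $\mathcal E_\eta$, and use \eqref{eq:e} and \eqref{eq:trace}. This gives $\mathcal E_\eta=\mathcal L\eta+R_1+R_2+R_3$, where
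\begin{align*}
R_1&=(\kappa(r,\eta(r))-\kappa_0)\,\tilde\eta(r),\\
R_2&=\int_0^{w_0}\frac{aw+\eta(r)-\eta(r+w)}{w^{3/2}}\,d(r,w)\,dw,\\
R_3&=\frac{v_r}{m(r)}\int_{w_0}^{D}\frac{Q_f(s,u,f(r))-Q_{f_0}(s,u,f_0(r))}{(w+r^2)^{3/2}}\,dw-\int_{w_0}^\infty\frac{\eta(r)-\eta(r+w)}{w^{3/2}}\,dw .
\end{align*}

We record some elementary bounds. Let $0<r<r'\le r_1$, $h=r'-r$ and $0<w\le1$, and write $\nabla_w\eta(r)=\eta(r)-\eta(r+w)$. The kernel $k$ satisfies \eqref{eq:e0} with constants independent of $w_0$. Consequently
\begin{equation}\label{eq:k}
|k(r,w)-k(r',w)|\le C\min\Big(\frac hr,\frac{h^\beta}{w^{\beta/2}}\Big),\qquad|rk(r,w)-r'k(r',w)|\le Ch .
\end{equation}
From $\nabla_w\eta(r)=r\nabla_w\tilde\eta(r)-w\tilde\eta(r+w)$ we get
\begin{equation}\label{eq:diff1}
\begin{split}
|\nabla_w\eta(r)|&\le|\tilde\eta|_{\beta,r}(rw^\beta+w),\\
|\nabla_w\eta(r)-\nabla_w\eta(r')|&\le C|\tilde\eta|_{\beta,r}\,h^\beta(r'+w^\beta).
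\end{split}
\end{equation}
Since $\min(hw^\alpha,wh^\alpha)\le h^\beta\sqrt w$, we also have
\begin{equation}\label{eq:diff2}
|\nabla_w\eta(r)-\nabla_w\eta(r')|\le|\eta|_{1+\alpha,r}\,h^\beta\sqrt w .
\end{equation}

The coefficient $\kappa_0/r$ in $\mathcal L$ is singular at $r=0$. The next lemma gives a bound up to that point, using the signs of $\kappa_0$ and $k$.

\begin{lemma}\label{lem:linear}
Let $g\in C^\beta[0,\infty)$ vanish on $[r_1,\infty)$. There is a unique $\psi$ vanishing at $0$ and on $[r_1,\infty)$, with $\|\psi\|_0<\infty$ and $\mathcal L\psi=g$ on $(0,r_1]$. It satisfies
\[
\|\psi\|_r\le C|g|_{\beta,r}\qquad(0\le r\le r_1),
\]
with $C$ independent of $w_0$.
\end{lemma}

\begin{proof}
All functions of $r$ in this proof are taken to be zero on $[r_1,\infty)$. Write $\mathcal L=\mathcal D+\mathcal B$, where $\mathcal D\psi=\int_0^\infty w^{-3/2}\nabla_w\psi\,dw$. The operator $\mathcal D$ is a multiple of the Marchaud derivative of order $1/2$, and its inverse is the Abel integral
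\[
\mathcal Jg(r)=\frac1{2\pi}\int_0^\infty g(r+w)\,w^{-1/2}\,dw .
\]
By the Hardy--Littlewood theorem, $|\mathcal Jg|_{1+\alpha,r}\le C|g|_{\beta,r}$; see \cite[\S\S3.1 and 13]{SKM}.

We claim that $|\mathcal B\psi|_{\beta,r}\le C|\tilde\psi|_{\beta,r}$. Here $\mathcal B\psi=\kappa_0\tilde\psi+\int_0^{w_0}w^{-3/2}(k-1)\nabla_w\psi\,dw$. By \eqref{eq:e0}, \eqref{eq:k} and \eqref{eq:diff1}, the increment of the integral between $r$ and $r'$ is at most
\[
C|\tilde\psi|_{\beta,r}\int_0^1\Big[h^\beta(r'+w^\beta)\frac w{w+r'^2}+hw^\beta+h^\beta w^{1-\beta/2}\Big]\frac{dw}{w^{3/2}}\le C|\tilde\psi|_{\beta,r}\,h^\beta .
\]
This proves the claim, since $\mathcal B\psi(r_1)=0$.

The equation to be solved is $\psi=\mathcal J(g-\mathcal B\psi)$. For $r\ge r_0>0$,
\[
|\mathcal J\mathcal B\psi|_{\beta,r}\le C(r_0)\int_0^1|\psi|_{\beta,r+w}\,w^{-1/2}\,dw .
\]
This is a Volterra bound with an integrable kernel, so the Neumann series converges in $C^\beta[r_0,\infty)$ for every $r_0>0$. We obtain a solution on $(0,\infty)$, with
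\begin{equation}\label{eq:gain}
|\psi|_{1+\alpha,r}\le C(|g|_{\beta,r}+|\tilde\psi|_{\beta,r}).
\end{equation}

It remains to bound $\phi=\tilde\psi$ uniformly as $r\downarrow0$. In terms of $\phi$ the equation reads
\begin{equation}\label{eq:phi}
\kappa_0\phi(r)+\int_0^\infty\frac{\nabla_w\phi(r)}{w^{3/2}}\,rk(r,w)\,dw=g_1(r),
\end{equation}
where $g_1(r)=g(r)+\int_0^1\phi(r+w)k(r,w)w^{-1/2}\,dw$. By \eqref{eq:k},
\begin{equation}\label{eq:g1}
|g_1|_{\beta,r}\le|g|_{\beta,r}+C\int_0^1|\phi|_{\beta,r+w}\,w^{-4/5}\,dw .
\end{equation}
Fix $r>0$. Evaluate \eqref{eq:phi} at a point where $|\phi|$ is largest on $[r,r_1]$. Since $k\ge0$, this gives $\kappa_0|\phi|_{0,r}\le|g_1|_{0,r}$.

For the H\"older seminorm $Y$ of $\phi$ on $[r,\infty)$ we use the usual doubling of variables. As $\phi$ is $C^1$ there, $Y$ is attained at some $r\le x<x'\le r_1$. Changing signs if necessary, $\phi(x)-\phi(x')=Yh^\beta$ with $h=x'-x$. Then $\nabla_w\phi(x)\ge\nabla_w\phi(x')$ for every $w>0$. Subtract \eqref{eq:phi} at $x'$ from \eqref{eq:phi} at $x$, and use $k\ge0$ and \eqref{eq:k}:
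\begin{align*}
\kappa_0Yh^\beta&\le|g_1|_{\beta,r}h^\beta+\int_0^\infty\frac{|\nabla_w\phi(x')|}{w^{3/2}}\,|xk(x,w)-x'k(x',w)|\,dw\\
&\le|g_1|_{\beta,r}h^\beta+CYh .
\end{align*}
If $Ch^{1-\beta}\le\kappa_0/2$, then $Y\le2|g_1|_{\beta,r}/\kappa_0$. Otherwise $h$ is bounded below, and $Y\le C|\phi|_{0,r}$. In both cases $|\phi|_{\beta,r}\le C|g_1|_{\beta,r}$.

Now \eqref{eq:g1} and Gronwall's inequality for weakly singular kernels \cite[Lemma 7.1.1]{He} give $|\phi|_{\beta,r}\le C|g|_{\beta,r}$. With \eqref{eq:gain} this proves the stated bound for $r>0$. Letting $r\downarrow0$ gives it at $r=0$, and shows that $\psi(0)=0$. The same estimate with $g=0$ proves uniqueness.
\end{proof}

\begin{lemma}\label{lem:rem}
For each $w_0$ there are $\varepsilon_0(w_0)>0$ and $C(w_0)<\infty$ such that, if $\eta$ is admissible and $\|\eta\|_0\le\varepsilon_0(w_0)$, then for $0\le r\le r_1$,
\[
\|\mathcal E_\eta-\mathcal L\eta\|_{C^\beta[r,r_1]}\le C\big(w_0^{1/10}+\|\eta\|_0\big)\|\eta\|_r+C(w_0)\,|\eta|_{1,r},
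\]
where $C$ is independent of $w_0$.
\end{lemma}

\begin{proof}
It suffices to consider $r>0$. Write $\kappa(r,y)-\kappa_0=rA_1(r,y)+yA_2(r,y)$ with $A_1,A_2$ smooth. Then $R_1=\eta\,(A_1+A_2\tilde\eta)$, whose norm is at most $C|\eta|_{1,r}$.

By \eqref{eq:d}, the part of $R_2$ containing $aw$ has norm at most $C\|\eta\|_r\int_0^{w_0}w^{-9/10}dw$. The other part is bounded by $C\|\eta\|_r^2$. To estimate its increment, write
\[
\nabla_w\eta(r)\,[d(r,w)-d(r',w)]+[\nabla_w\eta(r)-\nabla_w\eta(r')]\,d(r',w).
\]
The first term is at most $C\|\eta\|_r^2h^\beta w^{3/5}$. By \eqref{eq:d} and \eqref{eq:diff2}, the second is at most $C\|\eta\|_r^2h^\beta w/r'$ for $w\le r'^2$. By \eqref{eq:d} and \eqref{eq:diff1}, it is at most $C\|\eta\|_r^2h^\beta(r'+w^\beta)$ for $w>r'^2$. Integrating against $w^{-3/2}dw$ gives $C\|\eta\|_r^2h^\beta$ in each case.

In $R_3$ we have $w\ge w_0$. If $\varepsilon_0(w_0)$ is small, then for $\ell$ between $f(r)$ and $f_0(r)$ the points $(s,\ell)$ and $(u,\ell)$ are at distance at least $cw_0$ from both barriers. Let $\delta=|\eta|_{0,r}$. Near these points, monotonicity in the barrier gives
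\[
H_{f_0}(s,x+\delta;u,y+\delta)\le H_f(s,x;u,y)\le H_{f_0}(s,x-\delta;u,y-\delta).
\]
Hence $|H_f-H_{f_0}|\le C(w_0)\delta$. Interior estimates for the heat equation give the same bound for the derivatives of first and second order. The derivatives of $H_{f_0}$, of $u$ and of the weights in $R_3$ are bounded in terms of $w_0$. It follows that $R_3$ and its $r$-derivative are at most $C(w_0)|\eta|_{1,r}$ on $[r,r_1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $\eta_*(r)=-q_*(t-Lr)/L$ and $\varepsilon=\|q_*\|_{C^2}$. Choose $r_1\in(1-\tau,1/2)$, depending only on $J$, $t$ and $L$, so that $\eta_*$ is supported in $[1-r_1,\tau]$. Then $\|\eta_*\|_0\le C\varepsilon$. Also $\|\mathcal L\eta_*\|_{C^\beta[0,r_1]}\le C\varepsilon$, because only $w\ge1-2r_1$ contributes to $\mathcal L\eta_*$.

Let $\psi$ vanish at $0$ and on $[r_1,\infty)$, and suppose $\eta=\eta_*+\psi$ is small enough for Lemma~\ref{lem:rem}. The function
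\[
\mathcal E_\eta-\mathcal L\psi=\mathcal L\eta_*+(\mathcal E_\eta-\mathcal L\eta)
\]
lies in $C^\beta[0,r_1]$ and vanishes at $r_1$. We extend it by zero and use Lemma~\ref{lem:linear} to define
\[
\mathcal T\psi=-\mathcal L^{-1}(\mathcal E_\eta-\mathcal L\psi).
\]
A fixed point of $\mathcal T$ has $\mathcal E_\eta=0$.

For every $\theta>0$, interpolation gives
\[
|\psi|_{1,r}\le\theta\|\psi\|_r+C_\theta|\psi|_{0,r}\le\theta\|\psi\|_r+C_\theta\int_r^{r_1}\|\psi\|_s\,ds .
\]
Combine this with Lemmas~\ref{lem:linear} and~\ref{lem:rem}. Choose first $w_0$, then a bound $\varepsilon_1\le\min(\varepsilon_0(w_0),1,a/2)$, and then $\theta$, each sufficiently small. We obtain a constant $C_1$ such that, whenever $\|\eta\|_0\le\varepsilon_1$,
\begin{equation}\label{eq:T}
\|\mathcal T\psi\|_r\le\tfrac12\|\psi\|_r+C_1\int_r^{r_1}\|\psi\|_s\,ds+C_1\varepsilon\qquad(0\le r\le r_1).
\end{equation}

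Let $\mathcal K$ be the set of $\psi$ that vanish at $0$ and on $[r_1,\infty)$ and satisfy
\[
\|\psi\|_r\le2C_1\varepsilon\,e^{2C_1(r_1-r)}\qquad(0\le r\le r_1).
\]
This set is convex, and compact in the uniform norm. If $\varepsilon$ is small, then $\|\eta_*+\psi\|_0\le\varepsilon_1$ for all $\psi\in\mathcal K$, and \eqref{eq:T} shows that $\mathcal T$ maps $\mathcal K$ into itself.

To see that $\mathcal T$ is continuous, let $\psi_j\to\psi$ uniformly in $\mathcal K$. The corresponding functions $H_{f_j}$ converge to $H_f$ locally uniformly off the barrier, with their derivatives, by the monotonicity argument used for $R_3$. For fixed $r>0$, the integrands in \eqref{eq:trace} and in $\mathcal L\psi_j(r)$ are $O(w^{-1/2})$ uniformly in $j$. Hence $\mathcal L\mathcal T\psi_j(r)\to\mathcal L\mathcal T\psi(r)$. Every limit point $\psi_\infty\in\mathcal K$ of $\mathcal T\psi_j$ therefore satisfies $\mathcal L\psi_\infty=\mathcal L\mathcal T\psi$, and equals $\mathcal T\psi$ by Lemma~\ref{lem:linear}.

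Schauder's theorem gives a fixed point $\psi\in\mathcal K$. By Lemma~\ref{lem:criterion}, $f=f_0+\eta_*+\psi$ satisfies $M_f\eqd M_{f_0}$. Put
\[
q(s)=-L\,(\eta_*+\psi)\big((t-s)/L\big)\quad\text{for }0\le s\le t,
\]
and $q=0$ on $[t,1]$. Then $q(0)=q(t)=0$, $q=q_*$ on $[0,t-L/2]$, and $\sup|q'|\le C\varepsilon$. This profile corresponds to $f$ in \eqref{eq:reduce}, which proves the theorem.
\end{proof}

We close by comparing with Poisson traffic, for which $B^0$ in \eqref{eq:reduce} is replaced by a Brownian motion. The first identity in \eqref{eq:fold} then holds over $0<v<\tau$, with $U_f(v,\ell)$ equal to the probability of hitting the barrier from $(v,\ell)$. For Lipschitz $f$, this probability is analytic and less than $1$ on $\ell>f(v)$, and tends to $1$ as $\ell\downarrow f(v)$. The law of the maximum therefore determines $f$ at every horizon. For RS traffic, the boundary value $1$ is replaced by \eqref{eq:trace}, which depends on the barrier throughout $[r,1-r]$. This is what allows a change in the barrier before time $1/2$ to offset one after it.

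Two questions remain. Our construction needs $a>0$, both to keep $f$ decreasing and to control the endpoint $r=0$, and we do not know whether such examples exist at exact balance, $a=0$. We also do not know whether Theorem~\ref{thm:unique} holds for arbitrary continuous profiles.

\end{document}
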